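# Order-Blind Online Forgetting for Linear Regression Models: The Minimax Regret Is Θ(T/log² s)

Claude

*Autonomous unpublished manuscript*

## Abstract

Data retention rules often leave a learner with only its $s$ most recent records. For linear regression under this *First In First Delete* (FIFD) scheme, Li, Wang and Cheng analyzed least squares and an adaptively tuned ridge estimator, and asked for lower bounds. Both algorithms are *order-blind*: they treat the retained records as an unordered data set. We determine how far any order-blind algorithm can go when the contexts are bounded but need not be i.i.d. In dimension $d\ge s$, at any fixed noise level, the minimax regret per step is $\Theta(1/\log^2 s)$. We also find its dependence on the noise, up to absolute constants. The lower bound holds even without noise, where knowing the arrival order gives $1/(s+1)$. The upper bound is attained by a median of ridge predictions. No fixed penalty can replace this median: using the solution of Steklov's problem on orthogonal polynomials, we show that each one has constant regret per step.

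## 1 Introduction

Privacy laws and company policies limit how long personal records may be used for training. When a record expires, the usual standard of compliance is that the model should behave as if it had been retrained on the remaining data [1]. If records arrive in a stream and all expire at the same age, this means refitting on a sliding window.

Li, Wang and Cheng [2] formalized this process for linear regression, with a constant memory limit $s$. They proposed `FIFD-OLS` and `FIFD-Adaptive Ridge`, gave regret bounds that are linear in the horizon $T$, and left lower bounds and further algorithms to future work. Their bounds are stated for i.i.d. contexts but derived by a pathwise argument. With i.i.d. data, the expected regret of such an algorithm is $T-s$ times a batch risk with $s$ samples, and lower bounds for that risk are known [3, 4]. The order of deletion starts to matter only when the i.i.d. assumption is relaxed. We therefore keep their linear model and allow any bounded contexts.

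The two algorithms of [2] share a property with the lasso, with leave-one-out tuning, and with most other batch procedures: permuting the retained records does not change the prediction. We ask how small the regret of such an *order-blind* algorithm can be.

The closest earlier work is by Schneider and Vodrahalli [5]. For experts with adversarial rewards, they showed that a time-invariant symmetric function of the last $s$ rewards has constant regret per step, while restarting a standard algorithm does well. Their instances keep changing which action is better. Here a single parameter explains the whole stream, and their conclusion no longer holds. Immorlica et al. [6] study a different retention model, in which the learner chooses which recent records to keep.

**Our Contribution.** For $d\ge s$, unit norm bounds and noise level $\sigma\le1$, the results are as follows.

| Algorithm | Worst-case regret per step | Source |
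|---|---|---|
| `FIFD-OLS`, or ridge with any fixed penalty | $\Omega(1)$ | Theorem 1 |
| Any order-blind algorithm | $\Omega(1/\log^2 s)$ | Theorem 2 |
| `FIFD-Median Ridge` (order-blind) | $O(1/\log^2 s)$ | Theorem 3 |
| Restarted gradient descent (uses the order) | $O(1/s+\sigma/\sqrt s)$ | known [5, 7] |

Thus, to guarantee regret $\varepsilon$ per step on noiseless data in every dimension, an order-blind algorithm needs memory $\exp(\Theta(\varepsilon^{-1/2}))$. Memory $\lceil 1/\varepsilon\rceil$ suffices if the order is used.

The lower bound comes from a *time reversal phenomenon*: there is a stationary stream on which reading the window backwards flips the sign of the correct prediction. The upper bound rests on an inequality that controls the prediction errors of sliding-window ridge regression by its training residuals at just two times.

**Notation.** We write $[a,b]$ for an interval of integers, $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_M^2=x^\top Mx$. The gram matrix of the window at time $t$ is $\Phi_t=\sum_{i=t-s}^{t-1}x_ix_i^\top$. For $\Phi\succeq0$ and $\lambda>0$, put $S_\lambda(\Phi)=\lambda(\Phi+\lambda I)^{-1}$, and let $S_0(\Phi)$ be the orthogonal projection onto $\ker\Phi$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants.

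## 2 Order-Blind Data Deletion Problem

At step $t$ the stream produces a record $z_t=(x_t,y_t)\in\mathbb R^d\times\mathbb R$ with
$$
y_t=\langle x_t,\theta_\star\rangle+\epsilon_t,\qquad \|x_t\|\le L,\qquad \|\theta_\star\|\le B .
$$
The parameter and the contexts are fixed in advance. The noise variables are independent, centered and $\sigma$-subgaussian. For $t\in[s+1,T]$, an algorithm $\mathcal A$ computes $\hat y_t$ from $x_t$ and $z_{t-s},\dots,z_{t-1}$. As in [2], its regret is
$$
R_{T,s}(\mathcal A)=\sum_{t=s+1}^T\big(\hat y_t-\langle x_t,\theta_\star\rangle\big)^2 .
$$

**Definition 1** (Order-Blind Algorithm). *An algorithm is order-blind if $\hat y_t$ is a measurable function of $t$, of $x_t$, of the multiset $\{z_{t-s},\dots,z_{t-1}\}$, and of a random seed independent of the stream.*

The algorithm may know $d,s,T,B,L,\sigma$ and has unlimited computing power. Records carry no timestamps. Define
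$$
R^\star_{T,s}=\inf_{\mathcal A\text{ order-blind}}\ \sup\ \mathbb E\,R_{T,s}(\mathcal A),
\qquad
N=\frac{s}{1+\sigma^2/(BL)^2},
$$
where the supremum is over parameters, contexts and noise laws as above. We call $N$ the *effective memory*.

**Remark.** Gradient descent [7], restarted every $s+1$ steps as in [5], has expected regret at most
$$
B^2L^2+2\sigma BL\sqrt{s+1} \tag{1}
$$
per period. On i.i.d. data an order-blind algorithm attains the same rate by ordering the window at random. Appendix D recalls both arguments.

## 3 FIFD Lower Bounds

We first treat least squares and ridge regression with a fixed penalty. We then describe the time reversal phenomenon and use it against every order-blind algorithm.

### 3.1 FIFD-OLS and Fixed Ridge Regret

For $\lambda\ge0$, let
$$
\hat\theta_{\lambda,t}=(\Phi_t+\lambda I)^{-1}\sum_{i=t-s}^{t-1}y_ix_i ,
$$
with the Moore–Penrose inverse when $\lambda=0$. Let $\mathcal A_\lambda$ predict $\langle x_t,\hat\theta_{\lambda,t}\rangle$. The case $\lambda=0$ is `FIFD-OLS`.

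**Theorem 1** (Regret Lower Bound for a Fixed Penalty). *For all $d,s\ge1$, $T>s$ and $\lambda\ge0$, there are a parameter and contexts such that, at every noise level including zero,*
$$
\mathbb E\,R_{T,s}(\mathcal A_\lambda)\ge c\,B^2L^2\min\Big\{1,\Big(1+\frac{\lambda}{L^2}\Big)\frac ds\Big\}(T-s).
$$

*Proof outline.* On a stationary sequence of contexts, the bias of ridge regression is a value of an orthogonal polynomial on the unit circle. The penalty adds a constant to the density of the underlying measure. Steklov's problem asks how large such a polynomial can be when the density is bounded below. Its solution by Aptekarev, Denisov and Tulyakov [8] gives a bias of constant size. The full proof is in Appendix A.

**Remark.** Without noise, the bound is tight for `FIFD-OLS`. That algorithm errs only when $x_t$ lies outside the span of the window. Among any $s+1$ consecutive steps such contexts are linearly independent, so there are at most $d$ of them, and each costs at most $B^2L^2$.

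### 3.2 Time Reversal Phenomenon

Take $s=2$ and unit vectors $v_0,v_1,v_2$ with
$$
\langle v_0,v_1\rangle=\langle v_1,v_2\rangle=\tfrac15,\qquad \langle v_0,v_2\rangle=-\tfrac15 .
$$
Some unit parameter gives all three the response $3/5$. Suppose the window holds $v_0$ and $v_1$. The query $v_2$ has inner products $(-\frac15,\frac15)$ with them, and the query $-v_2$ has the same pair in the opposite order. After a random rotation, an order-blind algorithm cannot distinguish the two cases, although their responses are $\pm3/5$.

The next lemma extends this example to every window length and makes it recur at every step. Put
$$
\Lambda_n=\frac1n\sum_{k=1}^n\frac1{\sin\frac{(2k-1)\pi}{2n}}=\frac2\pi\log n+O(1). \tag{2}
$$

**Lemma 1** (Time Reversal). *For $1\le n\le d$ there are unit vectors $\theta$ and $v_j$, $j\in\mathbb Z$, in $\mathbb R^d$ with the following properties.*

1. *$\langle v_j,\theta\rangle=1/\Lambda_n$ for all $j$.*
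2. *Some orthogonal matrix $Q$ satisfies $Q\theta=\theta$ and $Qv_j=v_{j+1}$ for all $j$.*
3. *For each $j$, some orthogonal matrix $H_j$ satisfies*
$$
H_jv_i=v_{2j-n-i}\quad(j-n<i<j),\qquad H_jv_j=-v_j,\qquad H_jv_{j-n}=-v_{j-n}.
$$

The proof is in Appendix B. The configuration $v_0,\dots,v_{n-1}$ is essentially the optimal-margin embedding of half intervals of Forster, Schmitt, Simon and Suttorp [9], whose margin is asymptotic to $\pi/(2\log n)$. Here it is extended to an infinite stream with one fixed parameter, and its symmetry is used to hide the direction of time.

### 3.3 Order-Blind Regret

**Theorem 2** (Regret Lower Bound for Order-Blind Algorithms). *Let $n,m$ be positive integers with $n\le d$ and $nm\le s+1$, and put $\gamma=BL/\Lambda_n$. For every order-blind $\mathcal A$ and every $T>s$, there is an instance with $\mathcal N(0,\sigma^2)$ noise on which*
$$
\mathbb E\,R_{T,s}(\mathcal A)\ge\frac{nm}{s+1}\,\gamma^2\exp\Big(-\frac{(m-1)\gamma^2}{\sigma^2}\Big)(T-s). \tag{3}
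$$
*For $m=1$ the exponential is read as $1$, and $\sigma=0$ is allowed.*

*Proof outline.* Rotate the vectors of Lemma 1 at random and present each one $m$ times, with independent random signs. The matrix $H_j$ shows that only $m-1$ responses in the window carry information about the sign of the target. The full proof is in Appendix B.

**Remarks.** For $d>s$, the choice $n=s+1$, $m=1$ gives regret per step at least
$$
\frac{B^2L^2}{\Lambda_{s+1}^2}=\Big(\frac{\pi^2}4+o(1)\Big)\frac{B^2L^2}{\log^2s}.
$$
This instance has three further features, verified at the end of Appendix B.

- The contexts can be taken strictly stationary, or alternatively independent. Dropping either half of the i.i.d. assumption is therefore enough.
- The bound holds even if the algorithm is told the order of the window up to reversal.
- The gram matrix always has rank $s$ and the same spectrum. The rank swinging described in [2] does not occur.

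## 4 FIFD-Median Ridge

By Theorem 1, each fixed penalty fails on some stream. We now show that no stream can keep defeating most penalties in a geometric grid at once.

### 4.1 FIFD-Median Ridge Algorithm

The median of $K$ numbers means the $\lceil K/2\rceil$-th smallest.

> **Algorithm 1: `FIFD-Median Ridge`**
>
> Given $s,T,L,K$, set $\lambda_k=2^{-k}sL^2$ for $k=1,\dots,K$.
>
> For $t=s+1,\dots,T$:
> 1. Observe $x_t$ and compute $\hat\theta_{\lambda_1,t},\dots,\hat\theta_{\lambda_K,t}$.
> 2. Predict $\hat y_t=\operatorname{median}_k\langle x_t,\hat\theta_{\lambda_k,t}\rangle$.
> 3. Observe $y_t$, store $z_t$, and delete $z_{t-s}$.

### 4.2 Residual Inequality for FIFD Ridge

Fix $\lambda>0$. The bias vector of the ridge estimator is $\beta_t=S_\lambda(\Phi_t)\theta_\star$. Its values on the arriving and departing contexts are
$$
e_t=\langle x_t,\beta_t\rangle,\qquad f_t=\langle x_{t-s},\beta_t\rangle .
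$$
Let $r_t$ be the sequence of noiseless training residuals, indexed by arrival time: $r_t(i)=\langle x_i,\beta_t\rangle$ for $i\in[t-s,t-1]$, and $r_t(i)=0$ otherwise. Finally, put
$$
M_t=\Phi_t(\Phi_t+\lambda I)^{-2},\qquad q_t=\|x_t\|^2_{M_{t+1}}+\|x_{t-s}\|^2_{M_{t+1}} .
$$
The number $q_t$ measures how much one addition and one deletion can disturb the residuals.

**Lemma 2** (Residual Inequality). *If $s<a\le b<a+s$ and $\sum_{t=a}^bq_t\le\frac14$, then*
$$
\sum_{t=a}^b(e_t^2+f_t^2)\le4\big(\|r_a\|^2+\|r_{b+1}\|^2\big).
$$

*Proof outline.* Each prediction error enters the residual sequence in a new coordinate. When $\sum q_t$ is small, refitting cannot remove these entries before the interval ends. The full proof is in Appendix C.

### 4.3 FIFD-Median Ridge Regret

**Theorem 3** (Regret Upper Bound of FIFD-Median Ridge). *Let $K\ge1$ be an integer with $8^K\le N$. In every dimension, on every instance and for every $T>s$, Algorithm 1 satisfies*
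$$
\mathbb E\,R_{T,s}\le 34000\,\frac{B^2L^2\,T}{K^2}.
$$

*Proof outline.* Take $B=L=1$. Summed over the grid of penalties, both $\|r_t\|^2/\lambda$ and $\lambda q_t$ are bounded by absolute constants. For a typical penalty, Lemma 2 therefore applies on intervals of length about $\lambda K$, and bounds the total squared error there by about $\lambda/K$. The ratio is $1/K^2$. The median discards the penalties with large residuals. The full proof is in Appendix C.

Theorems 2 and 3 together give our main result. The choice of parameters is in Appendix D.

**Corollary 1** (Minimax Order-Blind Regret). *For all $\sigma\ge0$, $d\ge N$ and $T\ge2s$,*
$$
c\,\frac{B^2L^2\,T}{\log^2(2+N)}\le R^\star_{T,s}\le C\,\frac{B^2L^2\,T}{\log^2(2+N)} .
$$

**Remarks.** Theorem 3 needs no eigenvalue condition and no condition on the coordinates of $\theta_\star$. It also holds for adaptively chosen contexts, provided the noise has conditional mean zero and conditional variance at most $\sigma^2$.

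In lower dimensions, take $n=d$ and $m=1+\lfloor\sigma^2\Lambda_d^2/(BL)^2\rfloor$ in Theorem 2. Whenever $dm\le s+1$, the regret per step is at least
$$
\frac{d}{2e(s+1)}\Big(\sigma^2+\frac{B^2L^2}{\Lambda_d^2}\Big). \tag{4}
$$
At fixed $\sigma,B,L>0$, order-blind algorithms thus pay $\sigma^2d/s$ all the way up to $d$ of order $s/\log^2s$. By (1), an algorithm that uses the order need never pay more than $O(1/\sqrt s)$.

## 5 Discussion and Conclusion

In high dimension, refitting on an unordered window has optimal regret of order $T/\log^2s$. A median over penalties attains this rate, and every fixed penalty misses it. No rule for tuning the penalty from the unordered window, including that of `FIFD-Adaptive Ridge`, can improve on it. Using the arrival order of the retained records reduces the required memory exponentially.

Two gaps remain. First, the constant in Theorem 3 is large and has not been optimized, and we do not know whether $\pi^2/4$ is the sharp constant. Second, we have not determined the rate for all $d<N$. Without noise, (4) and the remark after Theorem 1 place the regret per step between orders $d/(s\log^2(2d))$ and $d/s$.

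## References

[1] A. Ginart, M. Guan, G. Valiant and J. Zou. Making AI forget you: data deletion in machine learning. *NeurIPS*, 2019.

[2] Y. Li, C.-H. Wang and G. Cheng. Online forgetting process for linear regression models. arXiv:2012.01668, 2020.

[3] O. Shamir. The sample complexity of learning linear predictors with the squared loss. *Journal of Machine Learning Research*, 2015.

[4] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 2022.

[5] J. Schneider and K. Vodrahalli. Online learning with bounded recall. *ICML*, 2024. arXiv:2205.14519.

[6] N. Immorlica, B. Lucier, M. Mobius and J. Siderius. Online algorithms with limited data retention. *FORC*, 2024. arXiv:2404.10997.

[7] N. Cesa-Bianchi, P. Long and M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 1996.

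[8] A. Aptekarev, S. Denisov and D. Tulyakov. On a problem by Steklov. *Journal of the American Mathematical Society*, 2016. Numbering follows arXiv:1402.1145.

[9] J. Forster, N. Schmitt, H. U. Simon and T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 2003.

---

# Supplement

Dividing $x_t$ by $L$, $\theta_\star$ by $B$, $y_t$ and $\sigma$ by $BL$, and $\lambda$ by $L^2$, we assume throughout that $B=L=1$.

Both lower bounds use the following averaging fact. If a periodic set of integers has density $p$, then some translate of it contains at least $p(T-s)$ points of $[s+1,T]$. We may therefore construct streams indexed by $\mathbb Z$, bound the loss on a periodic set of steps, and translate time.

## A FIFD-OLS and Fixed Ridge Regret

Let $\mathsf m$ be normalized arc length on the unit circle. We use one external result. It is Theorem 0.3 of [8] with $\delta=1/2$, restated for monic polynomials at the point $1$ by means of (0.19) there and a rotation.

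**Theorem A** (Aptekarev, Denisov and Tulyakov). *There is $c_0\in(0,1]$ such that, for every $n\ge1$, some probability measure $\nu\ge\frac12\mathsf m$ on the unit circle has a monic orthogonal polynomial $P$ of degree $n$ with $|P(1)|\ge c_0\sqrt n$.*

Put $c_1=c_0/5$.

**Lemma 3.** *Let $n\ge1$ and $0\le\alpha\le\frac14$. There are a unit vector $\theta$ and vectors $w_j,w_j'$, $j\in\mathbb Z$, in the unit ball of $\mathbb R^{4n+4}$ such that, for every $j$,*
$$
\langle w_j,S_\alpha(\Psi_j)\theta\rangle\ge c_1,\qquad\text{where }\ \Psi_j=\sum_{i=j-n}^{j-1}\big(w_iw_i^\top+w_i'w_i'^\top\big).
$$

*Proof.* Take $\nu$ and $P$ from Theorem A. The measure $\nu-2\alpha\mathsf m$ is positive and has mass at most $1$. By Carathéodory's theorem in $\mathbb R^{2n}$, some positive measure $\mu$ with at most $2n+1$ atoms has the same moments of orders $-n,\dots,n$. Write $\zeta$ for the variable on the circle. In the complex space $L^2(\mu)\oplus\mathbb C$, define
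$$
w_j=2^{-1/2}\big(\zeta^j,\ n^{-1/2}\big).
$$
Then $\|w_j\|\le1$, and every polynomial $p=\sum_{j=0}^np_j\zeta^j$ satisfies
$$
\Big\|\sum_{j=0}^np_jw_j\Big\|^2+\alpha\sum_{j=0}^n|p_j|^2=\frac12\Big(\int|p|^2d\nu+\frac{|p(1)|^2}n\Big). \tag{5}
$$

Minimize (5) subject to $p_n=1$. By the right side, the minimizer $\tilde P$ is the monic orthogonal polynomial of $\nu+\frac1n\delta_1$. By the normal equations for the left side, its coefficients satisfy
$$
\sum_{j=0}^n\tilde P_jw_j=S_\alpha(\Psi)w_n,\qquad \Psi=\sum_{j=0}^{n-1}w_jw_j^* . \tag{6}
$$

Let $\kappa$ be the polynomial of degree less than $n$ that represents evaluation at $1$ on such polynomials in $L^2(\nu)$. Every $g$ of degree less than $n$ satisfies $|g(1)|^2\le n\int|g|^2d\mathsf m\le2n\int|g|^2d\nu$, so $0<\kappa(1)\le2n$. The point-mass formula of Geronimus (see [8, Lemma 1.2]) reads
$$
\tilde P=P-\frac{P(1)}{n+\kappa(1)}\,\kappa .
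$$
It is checked by noting that the right side is monic and orthogonal to all lower degrees under $\nu+\frac1n\delta_1$. Hence
$$
|\tilde P(1)|=\frac{n|P(1)|}{n+\kappa(1)}\ge\frac{c_0\sqrt n}3 .
$$

The last coordinate of (6) is $\tilde P(1)/\sqrt{2n}$, which has modulus at least $c_1$. Choose $\theta=(0,\eta)$ with $|\eta|=1$ so that $\operatorname{Re}\langle S_\alpha(\Psi)w_n,\theta\rangle\ge c_1$. Multiplication by $\zeta$ in the first summand is unitary, fixes $\theta$, and sends $w_j$ to $w_{j+1}$. The inequality therefore holds after every shift of the indices.

Finally, regard the space as real, with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. Its dimension is at most $4n+4$. With $w_j'=\mathrm iw_j$, the operator $w_jw_j^*$ becomes $w_jw_j^\top+w_j'w_j'^\top$. Since $S_\alpha(\Psi_j)$ is symmetric, the lemma follows. ∎

**Proof of Theorem 1.** The prediction is linear in the responses, so its expected squared error is at least $e_t^2$, where $e_t=\langle x_t,S_\lambda(\Phi_t)\theta_\star\rangle$. Put
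$$
m=\lfloor4\lambda\rfloor+1,\qquad n=\Big\lfloor\min\Big\{\frac d8,\frac s{2m}\Big\}\Big\rfloor .
$$

*Case 1: $n\ge1$.* Then $4n+4\le d$. Apply Lemma 3 with $\alpha=\lambda/m$, and take $\theta_\star=\theta$. Let $t_j=\lfloor js/n\rfloor$, so that $t_{j+1}-t_j\ge2m$ and $t_{j+n}=t_j+s$. Starting at time $t_j$, present $m$ copies of $w_j$, then $m$ copies of $w_j'$, then zero contexts until $t_{j+1}$. This gives $\Phi_{t_j}=m\Psi_j$, so $e_{t_j}\ge c_1$.

Suppose $1\le u\le c_1\lambda/2$. Then $u<m$, so the context at time $t_j+u$ is still $w_j$. The matrix $\Phi_{t_j+u}-\Phi_{t_j}$ is a difference of two positive semidefinite matrices of norm at most $u$, so it has norm at most $u$. The resolvent identity gives
$$
\|S_\lambda(\Phi_{t_j+u})-S_\lambda(\Phi_{t_j})\|\le u/\lambda\le c_1/2 .
$$
Thus $e_t\ge c_1/2$ on $1+\lfloor c_1\lambda/2\rfloor\ge c_1m/10$ steps of each block. These steps form a periodic set of density at least
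$$
\frac{c_1mn}{10s}\ge\frac{c_1}{10}\min\Big\{\frac{md}{16s},\frac14\Big\}.
$$
Since $m\ge(1+\lambda)/2$, the claim follows.

*Case 2: $n=0$.* Then $d<8$ or $s<8(1+\lambda)$, so it suffices to obtain loss $c\min\{1,(1+\lambda)/s\}$ per step. Let $\theta_\star$ be a unit vector and $\ell=\min\{s+1,1+\lfloor\lambda\rfloor\}$. Use a stream of period $s+1$ that has $\ell$ copies of $\theta_\star$ per period and zero contexts otherwise. When $x_t=\theta_\star$, the window holds $\ell-1\le\lambda$ copies, so $e_t\ge\frac12$. These steps have density $\ell/(s+1)\ge\min\{1,(1+\lambda)/(4s)\}$. ∎

## B Time Reversal and Order-Blind Regret

The estimate in (2) holds because $1/\sin u-1/u-1/(\pi-u)$ is bounded on $(0,\pi)$. Indeed, this gives $\Lambda_n=\frac4\pi\sum_{k=1}^n\frac1{2k-1}+O(1)$. Note also that $\Lambda_n\ge1$.

**Proof of Lemma 1.** For $k\in[1,n]$ and $j\in\mathbb Z$, put
$$
\omega_k=\frac{(2k-1)\pi}n,\qquad p_k=\frac1{n\Lambda_n\sin(\omega_k/2)},\qquad \rho(j)=\sum_{k=1}^np_ke^{\mathrm ij\omega_k}.
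$$
The weights $p_k$ sum to one and are symmetric under $\omega\mapsto2\pi-\omega$. Hence $\rho$ is real and even, with $\rho(0)=1$. Since $e^{\mathrm in\omega_k}=-1$,
$$
\rho(n-j)=-\rho(j). \tag{7}
$$

The vectors $u_k=n^{-1/2}(e^{\mathrm ij\omega_k})_{j=0}^{n-1}$ are orthonormal. The matrix $G=(\rho(i-j))_{i,j=0}^{n-1}$ equals $\sum_knp_ku_ku_k^*$, so it is positive definite. Let $\mathbf 1$ be the all-ones vector. Summing a geometric series gives $|u_k^*\mathbf 1|^2=1/(n\sin^2(\omega_k/2))$. Therefore
$$
\mathbf 1^\top G^{-1}\mathbf 1=\sum_{k=1}^n\frac{\Lambda_n}{n\sin(\omega_k/2)}=\Lambda_n^2 .
$$
Choose $V\in\mathbb R^{d\times n}$ with $V^\top V=G$, and call its columns $v_0,\dots,v_{n-1}$. The vector $\theta=VG^{-1}\mathbf 1/\Lambda_n$ has norm one and satisfies $V^\top\theta=\mathbf 1/\Lambda_n$.

Two tuples in $\mathbb R^d$ with the same pairwise inner products are related by an orthogonal matrix. Apply this to $(\theta,v_0,\dots,v_{n-2})$ and $(\theta,v_1,\dots,v_{n-1})$ to obtain $Q$, and extend the sequence by $v_j=Q^jv_0$. Properties 1 and 2 follow. Moreover, $\langle v_i,v_j\rangle=\rho(i-j)$ whenever $|i-j|<n$.

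For property 3, it suffices to check that the prescribed map preserves inner products. This is clear for two vectors with indices strictly between $j-n$ and $j$, and for the pair $v_j,v_{j-n}$. For $j-n<i<j$, equation (7) gives
$$
\begin{aligned}
\langle v_{2j-n-i},-v_j\rangle&=-\rho(n-(j-i))=\rho(j-i)=\langle v_i,v_j\rangle,\\
\langle v_{2j-n-i},-v_{j-n}\rangle&=-\rho(j-i)=\rho(n-(j-i))=\langle v_i,v_{j-n}\rangle .
\end{aligned}
$$
This covers all pairs. ∎

**Proof of Theorem 2.**

*Step 1: the instance.* Let $U$ be a Haar-distributed orthogonal matrix and let $(\xi_\tau)$ be uniform signs. These variables, the noise and the seed are all independent. Put $t_j=\lfloor j(s+1)/n\rfloor$, so that $t_{j+1}-t_j\ge m$ and $t_{j+n}=t_j+s+1$. Call $[t_j,t_j+m-1]$ *block $j$*. Define
$$
\theta_\star=U\theta,\qquad
x_\tau=\begin{cases}\xi_\tau Uv_j&\text{if $\tau$ is in block $j$},\\0&\text{if $\tau$ is in no block}.\end{cases}
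$$
The blocks form a periodic set of density $nm/(s+1)$, and on that set $\langle x_\tau,\theta_\star\rangle=\gamma\xi_\tau$.

Fix a prediction time $t=t_j+u$ in block $j$. Its window consists of:

- the complete blocks $j-n+1,\dots,j-1$;
- some records with zero context;
- the last $m-1-u$ records of block $j-n$ and the first $u$ records of block $j$.

Let $E$ be the set of the $m-1$ times in the last item.

*Step 2: the symmetry.* Let $\mathcal G$ consist of the multiset of window records with times outside $E$, the pairs $(x_\tau,\xi_t\xi_\tau)$ for $\tau\in E$, the query $x_t$, and the seed. Transform the underlying random variables as follows.

1. Replace $U$ by $UH_j$.
2. For $j-n<i<j$, give block $i$ the signs and noise variables of block $2j-n-i$, position by position.
3. Negate $\xi_\tau$ for every $\tau\in E\cup\{t\}$.

This transformation preserves their joint law. By Lemma 1, the new records of a complete block $i$ are exactly the old records of block $2j-n-i$. For $\tau\in E\cup\{t\}$, the negation of $\xi_\tau$ cancels the negation by $H_j$, so $x_\tau$ is unchanged. The products $\xi_t\xi_\tau$, $\tau\in E$, and the records with zero context are also unchanged.

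Thus $\mathcal G$ is preserved while $\xi_t$ changes sign. It follows that $\xi_t$ is uniform and independent of $\mathcal G$.

*Step 3: the remaining responses.* The prediction is a function of $\mathcal G$ and of
$$
Y=(\xi_t\xi_\tau y_\tau)_{\tau\in E}=(\gamma\xi_t+\xi_t\xi_\tau\epsilon_\tau)_{\tau\in E}.
$$
If $m=1$, then $E$ is empty and $\mathbb E(\hat y_t-\gamma\xi_t)^2\ge\gamma^2$.

Otherwise, given $\mathcal G$ and $\xi_t=\pm1$, the vector $Y$ has the density $\varphi_\pm$ of $\mathcal N(\pm\gamma\mathbf 1,\sigma^2I)$. Minimizing pointwise over the prediction and then applying Cauchy–Schwarz gives
$$
\mathbb E(\hat y_t-\gamma\xi_t)^2\ge\gamma^2\int\frac{2\varphi_+\varphi_-}{\varphi_++\varphi_-}\ge\gamma^2\Big(\int\sqrt{\varphi_+\varphi_-}\Big)^2=\gamma^2e^{-(m-1)\gamma^2/\sigma^2}.
$$

After translating time and summing over the blocks, we obtain (3) on average over $(U,\xi)$. Some fixed value of $(U,\xi)$ therefore satisfies it. ∎

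**The remarks after Theorem 2.** Let $n=s+1$ and $m=1$, so that $x_t=\xi_tUv_t$.

Given $U$, the contexts are independent. Given only $\theta_\star=U\theta$, they are strictly stationary, because replacing $U$ by $UQ$ and shifting the signs shifts time and fixes $\theta_\star$. The lower bound holds on average, so it holds for some $U$, and also for some $\theta_\star$.

The transformation in Step 2 exactly reverses the window. Hence the order of the window up to reversal can be added to $\mathcal G$.

Up to conjugation by a diagonal sign matrix, the inner products within the window form a fixed $s\times s$ principal submatrix of $G$. So $\Phi_t$ has rank $s$ and a fixed spectrum.

## C FIFD-Median Ridge Regret

**Proof of Lemma 2.** Both $(\Phi_{t+1}+\lambda I)\beta_{t+1}$ and $(\Phi_t+\lambda I)\beta_t$ equal $\lambda\theta_\star$. Since $\Phi_{t+1}-\Phi_t=x_tx_t^\top-x_{t-s}x_{t-s}^\top$, we get
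$$
\beta_{t+1}-\beta_t=(\Phi_{t+1}+\lambda I)^{-1}(f_tx_{t-s}-e_tx_t).
$$
Define $h_t(i)=\langle x_i,\beta_{t+1}-\beta_t\rangle$ for $i\in[t+1-s,t]$, and $h_t(i)=0$ otherwise. Then
$$
\|h_t\|=\|f_tx_{t-s}-e_tx_t\|_{M_{t+1}}\le\sqrt{q_t}\,\sqrt{e_t^2+f_t^2}. \tag{8}
$$
Writing $\delta_i$ for the $i$-th coordinate sequence, we have
$$
r_{t+1}-r_t=e_t\delta_t-f_t\delta_{t-s}+h_t .
$$
Summing over $t\in[a,b]$ gives
$$
g:=\sum_{t=a}^b(e_t\delta_t-f_t\delta_{t-s})=r_{b+1}-r_a-\sum_{t=a}^bh_t . \tag{9}
$$

The intervals $[a,b]$ and $[a-s,b-s]$ are disjoint, so $\|g\|^2=\sum_{t=a}^b(e_t^2+f_t^2)$. The sequence $r_a$ vanishes on the first interval, and $r_{b+1}$ vanishes on the second. Restrict (9) to their union, and use (8) and Cauchy–Schwarz:
$$
\|g\|\le\big(\|r_a\|^2+\|r_{b+1}\|^2\big)^{1/2}+\Big(\sum_{t=a}^bq_t\Big)^{1/2}\|g\| .
$$
The last term is at most $\|g\|/2$, which proves the lemma. ∎

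**Proof of Theorem 3.** A second subscript $k$ indicates the penalty $\lambda_k=2^{-k}s$. Since $s\ge N\ge8^K$, every $\lambda_k$ is at least $4$.

*Step 1: two sums over the grid.* Put $\lambda_0=s$. For $\mu\ge0$,
$$
\frac{\lambda_k\mu}{(\mu+\lambda_k)^2}\le\frac{2\lambda_k\mu}{(\mu+\lambda_k)(\mu+2\lambda_k)}=2\Big(\frac{\lambda_{k-1}}{\mu+\lambda_{k-1}}-\frac{\lambda_k}{\mu+\lambda_k}\Big).
$$
The right side telescopes, so $\sum_k\lambda_kM_{t,k}\preceq2I$. We also have $\|r_{t,k}\|^2=\lambda_k^2\|\theta_\star\|^2_{M_{t,k}}$. Hence, for every $t$,
$$
\sum_{k=1}^K\frac{\|r_{t,k}\|^2}{\lambda_k}\le2,\qquad\sum_{k=1}^K\lambda_kq_{t,k}\le4 . \tag{10}
$$
Moreover, $\mu/(\mu+\lambda_k)^2\le1/(4\lambda_k)$ gives $q_{t,k}\le\frac18$.

*Step 2: the median.* Call the pair $(t,k)$ *good* if
$$
\|r_{t,k}\|^2+\|r_{t+1,k}\|^2\le16\lambda_k/K .
$$
By (10), for each $t$ at most $K/4$ indices $k$ are not good.

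Let $\bar e_t$ be the median of the noiseless prediction errors $-e_{t,1},\dots,-e_{t,K}$. At least $K/2$ indices satisfy $|e_{t,k}|\ge|\bar e_t|$, and at least $K/4$ of these are good. Therefore
$$
\bar e_t^{\,2}\le\frac4K\sum_{k:\,(t,k)\text{ good}}e_{t,k}^2 . \tag{11}
$$

*Step 3: one penalty.* Fix $k$. Split $[s+1,T]$ from left to right into maximal intervals of length at most $s$ on which $\sum_tq_{t,k}\le\frac14$. Since $q_{t,k}\le\frac18$, every interval but the last has length $s$ or has $\sum_tq_{t,k}>\frac18$. The number $J_k$ of intervals thus satisfies
$$
J_k\le\frac Ts+8\sum_{t=s+1}^Tq_{t,k}.
$$
In an interval that contains good times, let $a$ and $b$ be the first and last of them. Lemma 2 gives
$$
\sum_{t=a}^be_{t,k}^2\le4\big(\|r_{a,k}\|^2+\|r_{b+1,k}\|^2\big)\le128\lambda_k/K .
$$
Consequently,
$$
\sum_{t:\,(t,k)\text{ good}}e_{t,k}^2\le128\lambda_kJ_k/K . \tag{12}
$$

*Step 4: summing over penalties.* By (10) and $\sum_k\lambda_k\le s$, we have $\sum_k\lambda_kJ_k\le T+32T$. Combining (11) and (12),
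$$
\sum_{t=s+1}^T\bar e_t^{\,2}\le\frac{4\cdot128\cdot33\,T}{K^2}=\frac{16896\,T}{K^2}. \tag{13}
$$
This bound holds for every realization of the contexts.

*Step 5: the noise.* Let $Z_t=\sum_{i=t-s}^{t-1}\epsilon_ix_i$, so that $\mathbb E\|Z_t\|^2\le\sigma^2s$. The error of the $k$-th ridge prediction is
$$
-e_{t,k}+x_t^\top(\Phi_t+\lambda_kI)^{-1}Z_t .
$$
The second term has modulus at most $\|Z_t\|/\lambda_K$. The median is $1$-Lipschitz in the maximum norm, so
$$
|\hat y_t-\langle x_t,\theta_\star\rangle|\le|\bar e_t|+\|Z_t\|/\lambda_K .
$$
Finally,
$$
\frac{\mathbb E\|Z_t\|^2}{\lambda_K^2}\le\frac{4^K\sigma^2}s\le\frac{4^K}N\le2^{-K}\le\frac2{K^2}.
$$
Together with (13), this gives $\mathbb E\,R_{T,s}\le(2\cdot16896+4)T/K^2\le34000\,T/K^2$. ∎

## D Minimax Regret and the Restart Benchmark

**Proof of Corollary 1.** For the upper bound, use Theorem 3 with $K=\lfloor\log_8N\rfloor$ if $N\ge8$. If $N<8$, predict zero, which has regret at most $T$.

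For the lower bound, take
$$
n=\max\{1,\lfloor N\rfloor\},\qquad m=\min\{s+1,\,1+\lfloor\sigma^2\rfloor\}.
$$
Then $n\le d$. Since $N(1+\sigma^2)=s$, we have $s/4\le nm\le s+1$. Also $(m-1)\gamma^2\le\sigma^2$, because $\Lambda_n\ge1$. Theorem 2 gives
$$
R^\star_{T,s}\ge\frac{T-s}{8e\Lambda_n^2}.
$$
The claim follows from (2) and $T\ge2s$. ∎

**The benchmark (1).** This is the standard analysis of gradient descent [7]. Start each period at $w_t=0$, predict $\langle w_t,x_t\rangle$, and update $w_{t+1}=w_t+\eta(y_t-\langle w_t,x_t\rangle)x_t$ with $0<\eta\le1$. Then
$$
\mathbb E\|w_{t+1}-\theta_\star\|^2\le\mathbb E\|w_t-\theta_\star\|^2-\eta\,\mathbb E\langle w_t-\theta_\star,x_t\rangle^2+\eta^2\sigma^2 .
$$
Each of the $s+1$ predictions in a period uses at most $s$ earlier records. Their total expected regret is at most $1/\eta+\eta\sigma^2(s+1)$, and $\eta=\min\{1,1/(\sigma\sqrt{s+1})\}$ gives (1).

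For i.i.d. records, run the same update on a uniformly random ordering of the window, and stop after a uniformly random number of steps in $[0,s]$. This algorithm is order-blind. Its expected loss at each step equals the average expected loss over one period above.
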